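# Irreversible Augmentation and the Limits of Representation Selection in Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One predictor has many network implementations. A standard response to this non-identifiability is to select one of them. This paper proves that, in general, no efficient procedure can make such a selection, even approximately or partially. Assume that one-way functions exist and that the polynomial hierarchy does not collapse. For every $\eta>0$ and infinitely many $T$, there is a predictor, computable by a network of size $T^\eta$, with $2^{T^{1-\eta}}$ implementations of size $T$ that no polynomial-time procedure can merge. Except with small probability, any output that predicts noticeably better than chance determines the implementation from which it was obtained. Its hidden activations on random inputs do so as well. The exponent is optimal up to $\eta$. It follows that an efficient selection rule with prediction error $\varepsilon$ and statistical dependence $\delta$ on the implementation exists exactly when $2\varepsilon+\delta\ge1$. This closes the gap left by Brakerski, Brzuska and Fleischhacker for statistically secure approximate obfuscation.

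**Keywords:** representation learning, identifiability, selection rules, nuisance information, statistical obfuscation

## 1 Introduction

A trained network is both a predictor and a particular way of computing that predictor. For $f=c\circ h$, Sevetlidis (2026) shows that $f$ determines a property of the representation $h$ precisely when the property does not vary along the fibers of

$$\Pi(h,c)=[c\circ h]_{P_X}.$$

Minimality, compression and freedom from nuisance information fail this test, because unused coordinates can be appended to $h$. One remedy proposed there is a *selection rule*, which picks a single factorization from each fiber.

Appended coordinates are easy to delete, so this obstruction leaves the practical question open. Can some form of pruning, regularized retraining or distillation take an arbitrary implementation and remove what the predictor does not determine? Such a procedure should be given wide latitude. It may read all the weights, use randomness, change the architecture and lose accuracy. It would be useful even if it only shrank the fiber.

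This paper constructs fibers on which none of these allowances helps. A message of $T^{1-\eta}$ bits is written into a network of size $T$ without changing a single prediction. After any polynomial-time processing, with high probability, either the resulting network is close to random guessing or it still determines the entire message.

The predictor is a pseudorandom function that has been set to zero on a sparse set. Each bit of the encoded message chooses between two ways of producing some of these zeros. The first deletes the key material needed at those inputs. The second keeps the key material and masks the inputs with Boolean circuits, one of which is an unsatisfiable decoy. A procedure that drops the masks exposes values that the first implementation could not have supplied. A procedure that keeps the masks cannot forget the decoy, since that would yield short certificates of unsatisfiability. In both cases the bit survives.

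There are three results. **First**, Theorem 3.4 gives this irreversible augmentation, with one decoder that works against all polynomial-time procedures. **Second**, Corollary 3.5 determines the exact trade-off between accuracy and independence of the implementation. **Third**, Corollaries 3.6 and 3.7 show that an accurate procedure must produce almost exponentially many different networks on one fiber, and that their hidden activations reveal the differences.

Section 2 reviews earlier work, Section 3 contains the statements and proofs, and Section 4 discusses their scope.

## 2 Background and Related Work

Positive identifiability results restrict the model class. They cover final-layer representations under diversity conditions (Roeder et al., 2021), irreducible tanh networks (Vlačić and Bölcskei, 2021), and suitable parameters of ReLU architectures (Grillo and Montúfar, 2026). Selection by minimum norm has been studied for linear networks by Braun et al. (2025), and within symmetry orbits of nonlinear networks by Theiss et al. (2026). The question here is whether any rule, based on norms or not, can be computed efficiently for general networks.

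Dependence on the implementation is measured statistically. This is also the convention for information in the weights (Achille and Soatto, 2018), certified removal (Guo et al., 2020) and replicability (Impagliazzo et al., 2022).

In cryptography, an efficient selection rule is called a statistically secure indistinguishability obfuscator (Barak et al., 2012). Goldwasser and Rothblum (2007) proved that one which preserves the function exactly would collapse the polynomial hierarchy. Their argument concerns changes at isolated inputs, which an approximate rule may ignore.

The closest work is that of Brakerski, Brzuska and Fleischhacker (2016). They allow prediction error $\varepsilon$, and total variation distance $\delta$ between the outputs on equivalent circuits. Assuming one-way functions and $\mathsf{NP}\not\subseteq\mathsf{AM}\cap\mathsf{coAM}$, they exclude the region $2\varepsilon+3\delta<1$. They also give a trivial construction that reaches the line $2\varepsilon+\delta=1$. They leave the region in between open, and show that part of it would yield public-key encryption from one-way functions. Even for very small $\varepsilon$, their theorem forces only two implementations whose outputs are at distance about $1/3$. Theorem 3.4 forces $2^{T^{1-\eta}}$ implementations whose accurate outputs are almost disjoint. It uses the non-uniform versions of their assumptions.

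Several ideas are borrowed. Modifying a puncturable pseudorandom function at the solution of a shifted formula is due to Brakerski et al. Storing a message at punctured points comes from watermarking (Cohen et al., 2016), where marking changes the function slightly. Planting a formula among exchangeable ones and applying minimax to reach a statistical-distance problem follows Drucker (2015), who built on Fortnow and Santhanam (2011). The new steps are the two equivalent encodings of each bit and the use of satisfiable masks to control what happens to a decoy. They give a direct bound on the common mass of two output distributions, with no loss from chaining statistical distances.

## 3 Theory

The argument first extracts hard decoys from a worst-case assumption. It then places them in a predictor fiber, shows that each encoded bit survives processing, and decodes.

### 3.1 Networks, fibers and selection rules

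Let $P_X$ be uniform on $\{0,1\}^n$. A *network* $C$ is an ordered list of units. Each unit applies $\operatorname{ReLU}$ to a rational affine function of the input and the earlier units. The representation $h_C(x)$ lists $x$ and the values of all units. The head $c$ outputs $1$ if the last unit is positive and $0$ otherwise, and $f_C=c\circ h_C$. All layers are included in $h_C$ because otherwise the choice $h=f$ would merely hide the implementation inside the encoder.

The *size* of $C$ is the length of a binary encoding that lists its nonzero coefficients. Encodings may be padded, and malformed strings are read as the zero network. Networks can be evaluated in polynomial time. Conversely, a Boolean circuit with $g\ge n$ gates becomes a network of size $O(g\log g)$, using $\operatorname{ReLU}(x+y-1)$ for conjunction and $\operatorname{ReLU}(1-x)$ for negation. Write

$$\operatorname{acc}_f(Y)=\Pr_{x\sim P_X}[f_Y(x)=f(x)],$$

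and let $\Delta$ denote total variation distance.

**Definition 1 (Efficient selection rule).** An *$(\varepsilon,\delta)$-selection rule* is a probabilistic polynomial-time algorithm $R$ from networks to networks such that:

1. $\mathbb E\,\operatorname{acc}_{f_C}(R(C))\ge1-\varepsilon$ for every $C$;
2. $\Delta(R(C),R(C'))\le\delta$ whenever $C$ and $C'$ have equal size and $f_C=f_{C'}$.

**Example 1 (The trivial rule; Brakerski et al., 2016).** For $\varepsilon\le1/2$, output a network computing a uniformly random constant with probability $2\varepsilon$, and otherwise return the input unchanged. This is an $(\varepsilon,1-2\varepsilon)$-selection rule.

### 3.2 Assumptions and standard tools

Two assumptions are used.

**(A1)** There is a one-way function secure against polynomial-size circuits.

**(A2)** $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$.

If (A2) fails, the polynomial hierarchy collapses (Yap, 1983).

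A quantity is *negligible* if it is eventually smaller than every inverse polynomial in $n$. Two distributions are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart. The following published results are needed, the first two under (A1).

**(T1) Puncturable functions.** There are functions $F_k:\{0,1\}^n\to\{0,1\}$, indexed by $k\in\{0,1\}^n$, and a polynomial-time map taking $k$ and a set $U\subseteq\{0,1\}^n$ to a circuit $K_{k,U}$ with $(|U|+1)\operatorname{poly}(n)$ gates. This circuit computes $F_k$ outside $U$ and $0$ on $U$. For uniform $k$ and any fixed $U$ of polynomial size, the pair $(K_{k,U},F_k|_U)$ is indistinguishable from $K_{k,U}$ paired with independent uniform bits.

This is the tree construction of Goldreich et al. (1986), with the generator of Håstad et al. (1999). The circuit stores the seeds of the maximal subtrees that avoid $U$ (Boneh and Waters, 2013; Kiayias et al., 2013; Boyle et al., 2014).

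**(T2) Pseudorandom permutations.** For even $n$ there are permutations $\pi_\kappa$ of $\{0,1\}^n$ that can be evaluated and inverted in time $\operatorname{poly}(n)$ given $\kappa$. For random $\kappa$, their values at polynomially many fixed distinct inputs are indistinguishable from independent uniform strings (Luby and Rackoff, 1988).

**(T3) Statistical difference.** Let pairs of distributions be given by sampling circuits. There are polynomial-size nondeterministic circuits that accept all pairs at distance at most $1/3$ and no pair at distance at least $2/3$. Indeed, this promise problem is in $\mathsf{SZK}$ (Sahai and Vadhan, 2003), and hence in $\mathsf{AM}\cap\mathsf{coAM}$ (Fortnow, 1987; Aiello and Håstad, 1991). Also, a pair at distance $\Delta$ can be converted into a pair at distance exactly $\Delta^r$, in time polynomial in its size and $r$. This is the XOR lemma of Sahai and Vadhan.

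**(T4) Isolation.** Polynomial-size circuits can map each Boolean formula to a list of circuits with the following property. If the formula is unsatisfiable, so is every member of the list. Otherwise some member has exactly one solution. This is the reduction of Valiant and Vazirani (1986), repeated and with its coins fixed.

### 3.3 Hard decoys

Consider Boolean circuits with $n$ inputs and at most $n^2$ gates. Let $\mathcal U_n$ be the set of those with no solution, and $\mathcal S_n$ the set of those with exactly one.

**Definition 2 (Overlap test).** A *test* is a pair $A=(A_0,A_1)$ of randomized circuits, each mapping the description of a circuit $\psi$ to a string. Its overlap at $\psi$ is

$$\operatorname{ov}_A(\psi)=\sum_y\min_{\sigma\in\{0,1\}}\Pr[A_\sigma(\psi)=y]=1-\Delta(A_0(\psi),A_1(\psi)).$$

**Proposition 3.1 (Hard decoys).** *Assume (A2). For every integer $d\ge1$ there are infinitely many even $n$ with distributions $\mu$ on $\mathcal U_n$ and $\nu$ on $\mathcal S_n$ such that every test $A$ of size at most $n^d$ satisfies*

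$$\mathbb E_{\psi\sim\mu}\operatorname{ov}_A(\psi)\le9\,\mathbb E_{\chi\sim\nu}\operatorname{ov}_A(\chi)+n^{-d}.\tag{1}$$

*Proof.* Suppose that this fails for some $d$ and all large even $n$. Consider the finite zero-sum game in which one player chooses a test of size at most $n^d$ and the other chooses $(\psi,\chi)\in\mathcal U_n\times\mathcal S_n$. The payoff to the first player is $\operatorname{ov}_A(\psi)-9\operatorname{ov}_A(\chi)$.

The expected payoff depends only on the two marginals of the second player's strategy. Every such strategy therefore has a response with payoff above $n^{-d}$. By the minimax theorem, one distribution on tests achieves expected payoff at least $n^{-d}$ against every pair.

Payoffs lie in $[-9,1]$, and there are $2^{\operatorname{poly}(n)}$ pairs. By Hoeffding's inequality and a union bound, some list of polynomially many tests has average payoff at least $n^{-d}/2$ against every pair. Let $B$ choose a uniform member of the list, run it, and output its index along with its result. Then $B$ has polynomial size, and its overlap is the average overlap of the list. Consequently

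$$\theta:=\min_{\psi\in\mathcal U_n}\operatorname{ov}_B(\psi)\ge\frac{n^{-d}}2,\qquad\max_{\chi\in\mathcal S_n}\operatorname{ov}_B(\chi)\le\frac\theta9 .$$

Apply the XOR lemma with $r=\lceil2/\theta\rceil\le3/\theta$. On $\mathcal U_n$ the resulting distance is at most $(1-\theta)^r\le e^{-2}<1/3$. On $\mathcal S_n$ it is at least $1-r\theta/9\ge2/3$. By (T3), polynomial-size nondeterministic circuits accept all of $\mathcal U_n$ and none of $\mathcal S_n$.

Given any formula, apply (T4). Pad the resulting circuits to a common, polynomially large, even number $n$ of inputs, requiring the new inputs to be zero. The formula is unsatisfiable exactly when all the padded circuits are accepted. Thus $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$, contrary to (A2). ∎

### 3.4 A predictor-preserving encoding

Fix integers $p,b\ge1$, and for large even $n$ put

$$\alpha=n^{-p},\qquad\ell=n^{p+2},\qquad t=n^{2p+1},\qquad m=n^b,\qquad M=m\ell t.$$

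In particular $t\alpha^2=n$.

A *mask* is a tuple $(\varphi,u_1,\dots,u_t)$, where $\varphi$ is a circuit and the *shifts* $u_r$ lie in $\{0,1\}^n$. It *covers* $x$ if $\varphi(x\oplus u_r)=1$ for some $r$. If $\varphi\in\mathcal U_n$, it covers nothing. If $\varphi\in\mathcal S_n$ has solution $w$, it covers exactly the entries of its *sample*

$$(w\oplus u_1,\dots,w\oplus u_t).$$

Given distributions $\mu$ on $\mathcal U_n$ and $\nu$ on $\mathcal S_n$, make the following choices with independent randomness.

1. Choose keys $k$ and $\kappa$. Number the triples $(i,j,r)\in[m]\times[\ell]\times[t]$ by $0,\dots,M-1$, and let $s_{ijr}$ be the image of the corresponding number under $\pi_\kappa$. Put
$$G_{ij}=(s_{ij1},\dots,s_{ijt}),\qquad S_i=\{s_{ijr}:j\in[\ell],\,r\in[t]\},\qquad S=\bigcup_iS_i .$$
2. For $i\in[m]$ and $j\in[\ell]$, draw $\varphi_{ij}\sim\nu$ and let $w_{ij}$ be its solution. Let $E_{ij}$ be the mask with circuit $\varphi_{ij}$ and shifts $s_{ijr}\oplus w_{ij}$. Its sample is $G_{ij}$.
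3. For $i\in[m]$, draw $\varphi_{i0}\sim\mu$. Let $E_{i0}$ be the mask with this circuit and independent uniform shifts. This is the decoy.

Let $\omega$ denote all these choices. Let $L_i$ be the list of the masks $E_{i0},\dots,E_{i\ell}$, *sorted lexicographically*. Define the predictor

$$f_\omega(x)=\begin{cases}0,&x\in S,\\F_k(x),&x\notin S.\end{cases}$$

For $q\in\{0,1\}^m$ put $U_q=\bigcup_{i:q_i=1}S_i$. Let $C_q$ be the network obtained from the circuit

$$K_{k,U_q}(x)\ \wedge\bigwedge_{i:q_i=0}\big[\text{no mask in }L_i\text{ covers }x\big].\tag{2}$$

To make the networks $C_q$ evidently distinct, also include $m$ unused constant units that record $q$. The network $C_q$ is built in polynomial time from $q$, the circuit $K_{k,U_q}$ and the lists $L_i$ with $q_i=0$, and from nothing else.

**Proposition 3.2 (Predictor preservation).** *Every $C_q$ computes $f_\omega$. There is an integer $a$, independent of $b$, such that for large $n$ every $C_q$ has size at most $mn^a$, and $f_\omega$ has a network of size at most $n^a$.*

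*Proof.* The masks in $L_i$ cover exactly $S_i$. For $x\in S_i$, the first factor of (2) vanishes if $q_i=1$, and the factor indexed by $i$ vanishes if $q_i=0$. For $x\notin S$, expression (2) equals $F_k(x)$.

The circuit has at most $(M+1)\operatorname{poly}(n)+O(m\ell tn^2)$ gates. The logarithmic factor lost in converting it to a network is at most $n$ for large $n$. This gives the first size bound. For the second, compute $\pi_\kappa^{-1}(x)$, output $0$ if it is less than $M$, and output $F_k(x)$ otherwise. ∎

From now on all $C_q$ are padded to the common size $T=mn^a$.

### 3.5 The overlap bound

Let $R$ be a randomized procedure on networks. For $i\in[m]$ and $\sigma\in\{0,1\}$, let $P^\sigma_{\omega,i}$ be the law of $R(C_q)$ when $q_i=\sigma$ and the other bits of $q$ are uniform. Let

$$\mathcal G_\omega=\{Y:\operatorname{acc}_{f_\omega}(Y)\ge1/2+\alpha\}$$

be the set of *accurate* networks. The next proposition says that the two values of a bit rarely lead to the same accurate output.

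**Proposition 3.3 (Overlap bound).** *Assume (A1) and (A2), and let $R$ be a polynomial-size family of randomized circuits. For infinitely many even $n$ there are $\mu$ and $\nu$ such that, for every $i\in[m]$,*

$$\mathbb E_\omega\sum_{y\in\mathcal G_\omega}\min\{P^0_{\omega,i}(y),P^1_{\omega,i}(y)\}\le\frac{10}\ell .\tag{3}$$

*Proof.* Draw a reference tuple $V$ of $t$ independent uniform inputs, independently of everything else. For a $t$-tuple $G$, let $\operatorname{agr}(Y,G)$ be the fraction of its entries at which $f_Y$ agrees with $F_k$. Say that $Y$ *erases* $G$ if

$$\operatorname{agr}(Y,V)-\operatorname{agr}(Y,G)\ge\alpha/2 .$$

Fix $i$, and let $\mathcal E$ be the set of networks that erase all of $G_{i1},\dots,G_{i\ell}$.

**Step 1: the test.** Write $\omega[\psi]$ for $\omega$ with the decoy circuit $\varphi_{i0}$ replaced by $\psi$. On input $\psi$, the circuit $A_\sigma$ draws a uniform $q$ with $q_i=\sigma$, builds $C_q$ from $\omega[\psi]$, and computes $Y=R(C_q)$. It outputs $Y$ if $Y\in\mathcal E$. Otherwise it outputs a special symbol $\bot_\sigma$, where $\bot_0\ne\bot_1$. Thus

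$$\operatorname{ov}_A(\psi)=\sum_{y\in\mathcal E}\min\{P^0_{\omega[\psi],i}(y),P^1_{\omega[\psi],i}(y)\}.\tag{4}$$

The test has $V$ and all of $\omega$ except $\varphi_{i0}$ built in. Its size is at most $n^d$ for some $d\ge p+3$ that does not depend on $i$, $\mu$ or $\nu$. Take $n$, $\mu$ and $\nu$ from Proposition 3.1 for this $d$. Inequality (1) holds for each value of the built-in data, so it also holds after averaging over them.

The next two steps estimate its two sides. Since (T1) and (T2) hold against circuits, all negligible terms are uniform in $i$, $\mu$ and $\nu$.

**Step 2: an unsatisfiable input.** If $\psi\sim\mu$, then $\omega[\psi]$ has the same law as $\omega$. By (4), the left side of (3) is at most

$$\mathbb E\operatorname{ov}_A(\psi)+\mathbb E\,P^1_{\omega,i}(\mathcal G_\omega\setminus\mathcal E).\tag{5}$$

To bound the second term, let $q_i=1$ and $Y=R(C_q)$.

An accurate $Y$ agrees with $F_k$ on a fraction at least $1/2+\alpha-M2^{-n}\ge1/2+7\alpha/8$ of all inputs. The tuple $V$ is independent of $(\omega,Y)$, so Hoeffding's inequality gives

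$$\Pr\big[Y\in\mathcal G_\omega,\ \operatorname{agr}(Y,V)<1/2+3\alpha/4\big]\le e^{-n/32}.$$

Next, fix all random choices other than $k$. Each $G_{ij}$ consists of $t$ distinct points of the fixed set $U_q$, and $Y$ depends on $k$ only through $K_{k,U_q}$. Consider the event

$$\operatorname{agr}(Y,G_{ij})>1/2+\alpha/4\quad\text{for some }j\in[\ell].$$

A polynomial-size circuit decides this event from $(K_{k,U_q},F_k|_{U_q})$. If the values $F_k|_{U_q}$ are replaced by independent uniform bits, its probability is at most $\ell e^{-n/8}$. By (T1), its true probability is negligible.

Outside these two events, an accurate $Y$ erases every $G_{ij}$. Hence the second term of (5) is negligible.

**Step 3: a uniquely satisfiable input.** Now let $\chi\sim\nu$. In $\omega[\chi]$ the mask $E_{i0}$ has a sample, denoted $G_{i0}$. Let $\mathcal E_0$ be the set of networks that erase it. Splitting (4) according to membership in $\mathcal E_0$ gives

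$$\operatorname{ov}_A(\chi)\le P^1_{\omega[\chi],i}(\mathcal E_0)+P^0_{\omega[\chi],i}(\mathcal E\setminus\mathcal E_0).\tag{6}$$

When $q_i=1$, the network $C_q$ does not involve $E_{i0}$. Conditionally on $(Y,k)$, the tuples $V$ and $G_{i0}$ are therefore independent and uniform. The difference $\operatorname{agr}(Y,V)-\operatorname{agr}(Y,G_{i0})$ is then an average of $t$ independent mean-zero variables in $[-1,1]$. So the first term of (6) has expectation at most $e^{-n/8}$.

The expectation of the second term is the probability, when $q_i=0$, that $Y$ erases $G_{i1},\dots,G_{i\ell}$ but not $G_{i0}$. This experiment uses $\kappa$ only through the list of $M$ points $s_{i'jr}$. Once the other choices are fixed, together with the solutions of the sampled circuits, a polynomial-size circuit decides the event from that list. By (T2), replacing the list by independent uniform points changes the probability negligibly. The experiment remains defined if some of these points coincide.

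After the replacement, the masks $E_{i0},\dots,E_{i\ell}$ are independent and identically distributed: each has a circuit drawn from $\nu$ and uniform shifts. They are independent of $k$, $V$, $q$ and all choices with first index other than $i$. Since $q_i=0$, they play no role in defining $U_q$, and they enter $C_q$ only through the sorted list $L_i$. The $\ell+1$ events

$$\text{“among }G_{i0},\dots,G_{i\ell},\text{ the only one not erased by }Y\text{ has index }j\text{”},\qquad j=0,\dots,\ell,$$

therefore have equal probability. They are disjoint, so each has probability at most $1/(\ell+1)$. Hence

$$\mathbb E\operatorname{ov}_A(\chi)\le\frac1{\ell+1}+\operatorname{negl}(n).$$

Combining this with (1) and Step 2 bounds the left side of (3) by $9/(\ell+1)+n^{-d}+\operatorname{negl}(n)$. Since $\ell=n^{p+2}$ and $d\ge p+3$, this is at most $10/\ell$ for large $n$. ∎

### 3.6 Irreversible augmentation

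The bound on individual bits yields recovery of the whole implementation.

**Theorem 3.4 (Irreversible augmentation).** *Assume (A1) and (A2). Fix $\eta\in(0,1)$ and an integer $p\ge1$. There are a polynomial $T=T(n)$, an infinite set $I$ of input dimensions, and for each $n\in I$ a predictor $f_n$, a set of networks $\mathcal C_n$ and a map $\operatorname{Dec}_n$, with the following properties.*

1. *The predictor $f_n$ has a network of size at most $T^\eta$.*
2. *The set $\mathcal C_n$ consists of at least $2^{T^{1-\eta}}$ networks of size $T$, all computing $f_n$ exactly.*
3. *For every probabilistic polynomial-time algorithm $R$, all sufficiently large $n\in I$, and every $C\in\mathcal C_n$, the output $Y=R(C)$ satisfies*
$$\Pr\big[\operatorname{acc}_{f_n}(Y)\ge\tfrac12+n^{-p}\ \text{ and }\ \operatorname{Dec}_n(Y)\ne C\big]\le n^{-p}.\tag{7}$$

*Proof.* Let $a$ be as in Proposition 3.2. Choose $b$ with $(a+1)/(a+b)\le\eta$, so that $T=n^{a+b}$. For $n\ge4$,

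$$n^a\le T^\eta,\qquad m/4\ge T/n^{a+1}\ge T^{1-\eta}.\tag{8}$$

Enumerate the probabilistic Turing machines. For an integer $g\ge1$, define $R_g$ as follows. Given a network with $n$ inputs, it selects one of the first $n$ machines uniformly and runs it on the network for $n^g$ steps. It returns the machine's output, or the zero network if the machine has not halted. For each fixed $g$, this procedure has polynomial-size circuits.

Apply Proposition 3.3 to $R_g$, and choose a sufficiently large dimension $n=n_g\ge100$ from it, with $n_1<n_2<\cdots$. Put $I=\{n_g:g\ge1\}$. Average (3) over $i$, and fix an $\omega$ for which the averaged sum is at most $10/\ell$. Put $f_n=f_\omega$. Property 1 follows from Proposition 3.2 and (8).

For an output $y$, define $D(y)\in\{0,1\}^m$ by

$$D_i(y)=\mathbf 1\{P^1_{\omega,i}(y)>P^0_{\omega,i}(y)\}.$$

For uniform $q$ and $Y=R_g(C_q)$,

$$\Pr[Y\in\mathcal G_\omega,\ D_i(Y)\ne q_i]=\frac12\sum_{y\in\mathcal G_\omega}\min\{P^0_{\omega,i}(y),P^1_{\omega,i}(y)\}.$$

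Summing over $i$ gives $\mathbb E[\mathbf 1_{\mathcal G_\omega}(Y)\,d_H(D(Y),q)]\le5m/\ell$, where $d_H$ is Hamming distance. For fixed $q$ put

$$\beta(q)=\Pr\big[Y\in\mathcal G_\omega,\ d_H(D(Y),q)>m/10\big].$$

By Markov's inequality, the mean of $\beta(q)$ is at most $50/\ell$. So at least half of all $q$ satisfy $\beta(q)\le100/\ell$.

Among these strings choose a maximal set $Q$ with pairwise distances greater than $m/5$. A Hamming ball of radius $m/5$ has at most $2^{H_2(1/5)m}\le2^{0.73m}$ points, where $H_2$ is binary entropy. Since $m\ge100$,

$$|Q|\ge2^{0.27m-1}\ge2^{m/4}.$$

Put $\mathcal C_n=\{C_q:q\in Q\}$. Property 2 follows from Proposition 3.2 and (8).

Let $\operatorname{Dec}_n(y)=C_{q'}$, where $q'$ is a point of $Q$ nearest to $D(y)$. If $q\in Q$ and $d_H(D(y),q)\le m/10$, then $q'=q$. For the procedure $R_g$ and every $C\in\mathcal C_n$, the event in (7) therefore has probability at most $100/\ell$.

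Finally, let $R$ be any probabilistic polynomial-time algorithm. For all large $g$, it is among the first $n=n_g$ machines and halts within $n^g$ steps on inputs of size $T(n)$. The procedure $R_g$ selects it with probability $1/n$. So for $R$ the event in (7) has probability at most $100n/\ell\le n^{-p}$. ∎

There are at most $2^T$ networks of size $T$, so the exponent in property 2 is optimal up to $\eta$.

### 3.7 Consequences for selection rules and representation properties

Assumptions (A1) and (A2) remain in force, and $\alpha=n^{-p}$. The first consequence is that Example 1 cannot be improved.

**Corollary 3.5 (Exact threshold).** *For constants $\varepsilon\in[0,1/2]$ and $\delta\in[0,1]$, an $(\varepsilon,\delta)$-selection rule exists if and only if $2\varepsilon+\delta\ge1$.*

*Proof.* Sufficiency is Example 1. For necessity, let $R$ be such a rule. Take a large $n\in I$ and distinct $C,C'\in\mathcal C_n$.

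Let $\rho$ be the probability that $R(C)$ is not accurate. Then $\varepsilon\ge\rho(1/2-\alpha)$, so $\rho\le2\varepsilon+2\alpha$. Consider the event that the output is accurate and decodes to $C$. By (7), it has probability at least $1-\rho-\alpha$ under $R(C)$, and at most $\alpha$ under $R(C')$. Hence

$$2\varepsilon+\delta\ge1-4\alpha .$$

Let $n\to\infty$ in $I$. ∎

Networks and Boolean circuits can be translated into each other in polynomial time, with equal sizes maintained by padding. Corollary 3.5 therefore also holds for circuits, and it excludes the whole region of constant parameters left open by Brakerski et al. (2016).

Weaker goals are to reduce each fiber to a short list, or to remove most of the information that does not affect predictions. These fail too.

**Corollary 3.6 (Lists and nuisance information).** *Let $R$ be probabilistic polynomial time, and let $n\in I$ be sufficiently large.*

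1. *If $\mathcal L$ is a set of accurate networks and $\Pr[R(C)\in\mathcal L]>\alpha$ for every $C\in\mathcal C_n$, then $|\mathcal L|\ge2^{T^{1-\eta}}$.*
2. *If $C$ is uniform on $\mathcal C_n$ and $R(C)$ is accurate with probability $\tau\ge\alpha$, then the mutual information between $C$ and $R(C)$ is at least $(\tau-\alpha)T^{1-\eta}-1$ bits.*

*Proof.* In the first case, (7) shows that each $C\in\mathcal C_n$ equals $\operatorname{Dec}_n(y)$ for some $y\in\mathcal L$. In the second, the decoder recovers $C$ with probability at least $\tau-\alpha$, and Fano's inequality applies. ∎

All the information counted in part 2 is nuisance information, since the predictor is the same throughout $\mathcal C_n$. It is also present in the activations on typical inputs.

**Corollary 3.7 (Recovery from activations).** *There are maps $\operatorname{Dec}'_n$ with the following property. For every probabilistic polynomial-time $R$ there is a polynomial $N=N(n)$ such that, for all large $n\in I$ and every $C\in\mathcal C_n$,*

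$$\Pr\Big[\operatorname{acc}_{f_n}(Y)\ge\tfrac12+2\alpha\ \text{ and }\ \operatorname{Dec}'_n\big(h_Y(x_1),\dots,h_Y(x_N)\big)\ne C\Big]\le2\alpha .$$

*Here $Y=R(C)$, and $x_1,\dots,x_N$ are independent draws from $P_X$.*

*Proof.* Define a polynomial-time map $\operatorname{Fit}$ from activation tables to networks. For each unit, it finds an affine function $\lambda$ of the preceding coordinates $z$ such that $\operatorname{ReLU}(\lambda(z))$ equals the recorded value $v$ in every row. The constraints are $\lambda(z)=v$ when $v>0$, and $\lambda(z)\le0$ when $v=0$. They form a linear program, which the true coefficients satisfy.

Let $W$ be a polynomial bound on the dimension of $h_Y$. The error sets

$$\{(z,v):v\ge0,\ \operatorname{ReLU}(\lambda(z))\ne v\}$$

form a class of VC dimension $O(W)$. This holds because membership of a given point is determined by the signs of $\lambda(z)$ and $\lambda(z)-v$, both affine in the coefficients of $\lambda$.

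By the bound of Blumer et al. (1989), $N=\operatorname{poly}(W/\alpha)$ samples ensure the following for a given unit: with probability at least $1-\alpha/W$, every consistent $\lambda$ errs on at most an $\alpha/W$ fraction of inputs when supplied with the true preceding coordinates. Take a union bound over the units and use induction along their order. With probability at least $1-\alpha$, the fitted network reproduces $h_Y$ on at least a $1-\alpha$ fraction of inputs. In that case it loses at most $\alpha$ in accuracy.

Running $R$, sampling the table and applying $\operatorname{Fit}$ is itself a polynomial-time algorithm. Apply (7) to it, and put $\operatorname{Dec}'_n=\operatorname{Dec}_n\circ\operatorname{Fit}$. ∎

## 4 Discussion and Limitations

The results are conditional, and some hardness assumption is unavoidable. If $\mathsf P=\mathsf{NP}$, the lexicographically first shortest network equivalent to a given one can be found in polynomial time, which gives a $(0,0)$-selection rule.

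The predictors are pseudorandom, and hardness of learning is also unavoidable. If a predictor can be learned efficiently from queries, one may discard the weights and distill it. The output law then depends only on the predictor and the size bound. The theorem shows that access to the weights offers no general substitute when distillation fails. It makes no claim about the networks that arise on any particular dataset.

The decoder is not efficient, so the retained information need not be accessible to a probe. Computational indistinguishability obfuscation, available under the assumptions of Jain et al. (2021), would defeat every polynomial-size decoder while preserving the predictor exactly. If their assumptions hold together with (A1) and (A2), the information can be efficiently concealed but not efficiently removed.

Finally, the sets $\mathcal C_n$ are obtained non-constructively and for infinitely many dimensions, because (A2) is a worst-case assumption. The accuracy margin and the failure probability can be any prescribed inverse polynomial in $n$, but the size $T$ is chosen afterwards. Explicit families, and versions for networks of small constant depth, are not obtained here.

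## 5 Conclusion

Selecting one point from each predictor fiber would restore identifiability of the representation. Under standard assumptions, no polynomial-time procedure can do this for general networks, and none improves on the trade-off achieved by occasionally discarding the model. A network of size $T$ can carry $T^{1-\eta}$ bits that affect none of its predictions, yet survive in the weights and activations of every accurate network efficiently derived from it, except with small probability.
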